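# Singularly perturbed bilinear control in high dimension: a sharp threshold for model reduction with autonomous fast variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kebiri, Neureither and Hartmann state that the optimal cost of a slow-fast bilinear stochastic control problem is within $C\sqrt\epsilon$ of the optimal cost of a homogenised problem. We determine how the error depends on the number $d$ of slow variables when the fast variable is an uncontrolled Ornstein–Uhlenbeck process and the control coefficient depends on the fast variable only. We assume uniformly bounded coefficients, uniformly stable fast dynamics, $e^{-d}\le\epsilon\le O(1/d)$, a slow initial state of size $O(\sqrt d)$, and a domain containing a sufficiently large ball of radius $O(\sqrt d)$. The error is averaged over the fast initial state. We show that the worst-case error per slow variable has the exact order $\sqrt{\epsilon d}$, so the reduction fails when $\epsilon d$ is of order one. The rate $\sqrt\epsilon$ is restored, uniformly in all dimensions, by a Riccati equation whose gain depends on its own solution through a Wiener–Hopf factorisation. For an isotropic exit problem in a smaller ball we compute the limiting value at fixed $\epsilon d$ and find a transition at $\epsilon d=1$.

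## 1. Introduction

Optimal control problems for diffusions with many degrees of freedom are usually solved only after the dynamics has been simplified. When the system has slow and fast variables with time scale ratio $\epsilon$, the standard simplification is to homogenise over the fast ones. The method is meant for large systems, so one would like its error to be small whenever $\epsilon$ is small, whatever the dimension.

Kebiri, Neureither and Hartmann [10] study this reduction for bilinear systems with a quadratic cost and an exit time. They represent the value function by an uncoupled forward-backward stochastic differential equation (FBSDE), average its driver, and state the bound $|V^\epsilon-V|\le C\sqrt\epsilon$ [10, Theorem 3.1 and Lemma A.2]. The coefficient blocks are taken to be of order one, and the dependence of $C$ on the dimension is not examined. Other work in fixed dimension includes the convergence theorems of [1, 2], the study of reduced feedback laws in [9], and the rates in [6, 7]. Guatteri and Tessitore [8] and Święch [12] prove convergence for a fixed system in a Hilbert space. To our knowledge, none of these results decides whether the reduction of bilinear systems is uniform in the dimension.

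We show that it is not, and we find the correct replacement for a class of systems with autonomous fast variables. In this class the number of eliminated variables plays no role. The relevant parameter is $\kappa=\epsilon d$, where $d$ is the number of variables that are kept. Homogenisation neglects a term of order $\kappa$ that involves the Hessian of the value function.

The proof combines the perturbed test function idea of Evans [4] with the classical link between quadratic control and spectral factorisation [13]. The identity behind it is a matrix form of Chandrasekhar's $H$-equation [3]. Gains that depend on the solution of the Riccati equation are familiar from systems with control-dependent noise [11]. The closest high-dimensional result known to us is the mean-field limit of online vector balancing by Fiedler, Jackson, Lacker and Niles-Weed [5], in which scalar decisions also act along random directions. Its dynamics, objective and limit problem differ from ours.

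### 1.1. Set-up and problem statement

Let $X_s\in\mathbb R^d$ be the slow variable and $Y_s\in\mathbb R^{n_f}$ the fast one. Fix an open set $D\subset\mathbb R^d$, a horizon $T$, and $q(x)=\frac12x^\top Qx$ with $Q=Q^\top\ge0$. The value function is
$$
V^\epsilon(x,y)=\inf_u\mathbb E\Big[\int_0^\tau\big(q(X_s)+\tfrac12u_s^2\big)ds\ \Big|\ X_0=x,\ Y_0=y\Big],\qquad \tau=T\wedge\inf\{s:X_s\notin D\}.\tag{1}
$$
The infimum is over real, progressively measurable, square integrable controls. As in Condition LQ of [10], there is no terminal cost.

If the coordinates of $x$ are of order one, the natural size of the cost is $d$. We therefore measure an approximation $U$ by
$$
\operatorname{err}(U,x)=\frac1d\int|V^\epsilon(x,y)-U(x)|\,\nu(dy),
$$
where $\nu$ is the invariant law of the fast variable. The problem is to estimate this quantity uniformly over systems whose blocks have bounded operator norm.

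### 1.2. Outline

Section 2 describes the systems and their homogenised limit. Section 3 introduces the corrected equation and states the upper and lower bounds. Section 4 solves an exit problem explicitly, and Section 5 lists what remains open. All proofs are in the Appendix.

## 2. Bilinear control systems with autonomous fast variables

We consider
$$
\begin{aligned}
dX_s&=\big(AX_s+\epsilon^{-1/2}A_{12}Y_s+(B+NY_s)u_s\big)ds+C_1dW_s,\\
dY_s&=\epsilon^{-1}FY_s\,ds+\epsilon^{-1/2}C_2dW_s,
\end{aligned}\tag{2}
$$
where $W$ is a Brownian motion of any finite dimension and $F$ is Hurwitz. In the notation of [10], this is the case
$$
A_{11}=A,\quad A_{22}=F,\quad N_{12}=N,\quad B_1=B,
$$
with $A_{21}$, $B_2$, $N_{11}$, $N_{21}$ and $N_{22}$ equal to zero. The invariant law of $Y$ is $\nu=\mathcal N(0,\Sigma)$, where $F\Sigma+\Sigma F^\top=-C_2C_2^\top$.

### 2.1. The homogenised problem

Set
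$$
\bar C=C_1-A_{12}F^{-1}C_2,\qquad \bar L=\tfrac12\bar C\bar C^\top:\nabla^2+(Ax)\cdot\nabla .
$$
Averaging the Hamiltonian over $\nu$ gives
$$
-\frac12\int\big(p^\top(B+Ny)\big)^2\nu(dy)=-\frac12|\Sigma^{1/2}N^\top p|^2-\frac12(B^\top p)^2.\tag{3}
$$
This is the Hamiltonian of the linear system
$$
d\bar X_s=\big(A\bar X_s+B\bar u^0_s+N\Sigma^{1/2}\bar u^1_s\big)ds+\bar C\,dW_s\tag{4}
$$
with control $\bar u=(\bar u^0,\bar u^1)\in\mathbb R\times\mathbb R^{n_f}$ and control cost $\frac12|\bar u|^2$. We write $V(x)$ for its value, with the same $q$, $D$ and $T$ as in (1).

**Remark.** Equation (3) is the averaging prescription of [10, (23)]. In [10, (24)–(25)] the result is then written as a single square, whereas the Gaussian average is in general a sum of squares. We use the average itself. The lower bound in Theorem 3.2(b) holds for either version, and no proof below uses the convergence theorem of [10].

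## 3. Model reduction

Let $K(\omega)=N(i\omega-F)^{-1}C_2$. For a symmetric $d\times d$ matrix $P$ define
$$
\rho_P(\omega)=1+\epsilon\operatorname{tr}\big(K(\omega)^*PK(\omega)\big),\qquad
\beta_P=\sqrt\epsilon\operatorname{tr}\big(\bar C^\top PK(0)\big).
$$
If $\inf_\omega\rho_P(\omega)>0$, which holds whenever $P\ge0$, set
$$
H_P=\exp\Big(-\frac1{2\pi}\int_{\mathbb R}\log\rho_P(\omega)\,(i\omega-F)^{-1}d\omega\Big).\tag{5}
$$
The corrected Hamiltonian is
$$
\mathcal H(p,P)=-\frac12|\Sigma^{1/2}H_P^\top N^\top p|^2-\frac{(B^\top p+\beta_P)^2}{2\rho_P(0)}.\tag{6}
$$
At $P=0$ it equals (3). Write
$$
\mathcal Dv=\partial_tv+\bar Lv+\mathcal H(\nabla v,\nabla^2v).
$$
The corrected dynamic programming equation is $\mathcal D\hat V+q=0$ with $\hat V(T,\cdot)=0$. For $\hat V(t,x)=\frac12x^\top P_tx+\ell_t^\top x+h_t$ it becomes
$$
\begin{aligned}
-\dot P&=A^\top P+PA+Q-P\Gamma_PP,\\
-\dot\ell&=(A^\top-P\Gamma_P)\ell-\beta_PPB/\rho_P(0),\\
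-\dot h&=\tfrac12\operatorname{tr}(\bar C^\top P\bar C)+\mathcal H(\ell,P),
\end{aligned}\tag{7}
$$
with zero terminal values, where
$$
\Gamma_P=NH_P\Sigma H_P^\top N^\top+BB^\top/\rho_P(0).
$$

With a quadratic function $v(t,\cdot)$ of Hessian $P$ we associate the feedback
$$
u^v(t,x,y)=-p^\top NH_Py-\sqrt\epsilon\operatorname{tr}\big(\bar C^\top PNH_PF^{-1}C_2\big)-\frac{B^\top p+\beta_P}{\sqrt{\rho_P(0)}},\tag{8}
$$
where $p=\nabla v(t,x-\sqrt\epsilon A_{12}F^{-1}y)$.

### 3.1. Dimension dependence of the control value

Fix $\Lambda\ge1$. We say that **Condition U** holds if:

1. $A,A_{12},F,B,N,C_1,C_2$ and $Q$ have operator norm at most $\Lambda$.
2. $\|e^{aF}\|\le\Lambda e^{-a/\Lambda}$ for all $a\ge0$.
3. $T\le\Lambda$ and $|x|\le\Lambda\sqrt d$.
4. $e^{-d}\le\epsilon\le\Lambda/d$.

The dimensions of $Y$ and $W$ are unrestricted. In the next two theorems the positive constants $R,C,c$ depend only on $\Lambda$.

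**Theorem 3.1.** *There are $R$ and $C$ with the following property. Let (2) satisfy Condition U, and let $D$ contain the centred open ball of radius $R\sqrt d$. Then (7) has a unique solution on $[0,T]$, and*
$$
\operatorname{err}\big(\hat V(0,\cdot),x\big)\le C\sqrt\epsilon .
$$
*The feedback $u^{\hat V}$, switched off when $|X_t|^2$ or $\int_0^tu_s^2ds$ reaches $R^2d$, has $\nu$-averaged cost within $Cd\sqrt\epsilon$ of the optimum.*

The homogenised model loses a factor $\sqrt d$ against this bound.

**Theorem 3.2.** *Under the assumptions of Theorem 3.1 the following hold.*

*(a) $\operatorname{err}(V,x)\le C\sqrt{\epsilon d}$. If $N=0$, then $\operatorname{err}(V,x)\le C\sqrt\epsilon$.*

*(b) Take $\Lambda=T=1$, $n_f=d$, and*
$$
A=0,\quad A_{12}=N=Q=-F=I,\quad B=e_1,\quad C_1=(I\ \ 0),\quad C_2=(0\ \ I),
$$
*and let $D$ be the centred ball of radius $R\sqrt d$. There is $d_0$ such that for all $d\ge d_0$, all $\epsilon\in[e^{-d},1/d]$ and every even function $U$,*
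$$
\max_{x=\pm\sqrt d\,e_1}\operatorname{err}(U,x)\ge c\sqrt{\epsilon d}.
$$
*In particular this holds for $U=V$.*

*(c) Suppose that $\bar CC_2^\top=0$, that $Q$, $NN^\top$ and $C_2C_2^\top$ are all at least $\Lambda^{-1}I$, and that $T\ge1/\Lambda$ and $|x|\ge\sqrt d/\Lambda$. Then*
$$
c\,\epsilon d-C\sqrt\epsilon\le\operatorname{err}(V,x)\le C(\epsilon d+\sqrt\epsilon).
$$
*Along any sequence of such systems with $d\to\infty$, the error tends to zero if and only if $\epsilon d\to0$.*

The system in (b) has an invertible noise matrix and a smooth bounded domain, and it satisfies Condition LQ of [10]. Its value is of order $d$, while the constant in a bound $|V^\epsilon-V|\le C\sqrt\epsilon$ must be at least of order $d^{3/2}$ on average over $y$.

Every linear reduced model with a quadratic cost and a symmetric domain has an even value function. Part (b) therefore applies to all such models, with any number of inputs and with coefficients that may depend on $\epsilon$ and $d$. This includes the model of [10], which is linear when $N_{11}=0$. Part (c) shows that failure at $\epsilon d\asymp1$ is not confined to one example.

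### 3.2. Formal derivation of the corrected equation

This subsection is heuristic and is not used in the proofs. Over a short time, the bilinear term displaces the slow state by $\xi=\int u_sNY_s\,ds$. A value function with gradient $p$ and Hessian $P$ changes by $p^\top\xi+\frac12\xi^\top P\xi$. Homogenisation keeps only the first term.

The second term has the kernel $Y_r^\top N^\top PNY_s$. For $|s-r|\lesssim\epsilon$ its mean is of order $d$ and its fluctuations are of order $\sqrt d$. Replacing the kernel by its mean multiplies the price of a control of frequency $\omega/\epsilon$ by $\rho_P(\omega)$. The cross term between $\xi$ and the effective noise contributes $\beta_Pu$. Minimising over non-anticipating controls is then a Wiener–Hopf problem, whose solution is (6).

## 4. An exit problem

In Theorem 3.1 the boundary is too far away to be worth reaching. We now solve an example in which the controller may prefer to leave the domain.

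### 4.1. Exit from a ball

Take $n_f=d$ and
$$
dX_s=Y_su_s\,ds+d^{-1/2}dW^1_s,\qquad dY_s=-\epsilon^{-1}Y_s\,ds+\sqrt{2/\epsilon}\,dW^2_s,\tag{9}
$$
with independent Brownian motions $W^1,W^2$. Let $Q=I$ and $D=\{|x|^2<d\}$. Condition LQ of [10] holds again. For $\kappa\ge0$ define
$$
p_\kappa'=1-\Big(\frac{2p_\kappa}{1+\sqrt{1+2\kappa p_\kappa}}\Big)^2,\quad p_\kappa(0)=0,\qquad
\theta(\kappa)=\begin{cases}1-\kappa/2,&\kappa\le1,\\ 1/(2\kappa),&\kappa\ge1.\end{cases}
$$

**Theorem 4.1.** *Fix $\kappa>0$, $r\in(0,1)$ and $T>\frac12\log(1/r)$. In (9) let $\epsilon=\kappa/d$ and $|x|^2=rd$. Then, as $d\to\infty$,*
$$
\int\Big|\frac{V^\epsilon(x,y)}d-v_\kappa\Big|\,\nu(dy)\to0,\qquad v_\kappa=\frac12\min\big\{p_\kappa(T)\,r,\ \theta(\kappa)(1-r)\big\}.
$$
*The homogenised value satisfies $V(x)/d\to v_0$.*

### 4.2. Discussion

The two terms in $v_\kappa$ are the costs of staying and of leaving. Since $p_\kappa(T)\to1+\kappa/2$ as $T\to\infty$, homogenisation underestimates the cost of staying for a long time by the factor $1+\kappa/2$. It overestimates the cost of leaving by the factor $1/\theta(\kappa)$. The error thus has both signs in a single system, and both factors are unbounded in $\kappa$.

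For $\kappa<1$, the exit strategy constructed in the proof takes time $\frac12(1-\kappa)\log(1/r)$. For $\kappa\ge1$, the cost of leaving is approached by controls that reach the boundary in arbitrarily short time. In (4), by contrast, a macroscopic displacement in vanishing time requires unbounded energy per slow variable.

## 5. Conclusions and outlook

For bilinear systems with blocks of order one, time scale separation alone does not justify model reduction. The separation must also exceed the number of retained variables. In the setting of Theorem 3.1 there is still an accurate $d\times d$ Riccati equation when $\epsilon d\asymp1$. Its gain depends on the cost through $P$, and the associated dynamic programming equation no longer has the semilinear form on which the FBSDE representation in [10] rests.

The lower bounds concern systems within the class of [10], so they limit any estimate for that class. The upper bounds are proved only for (2) in large domains. We have not treated feedback from the slow variable or the control into the fast equation. Nor have we justified (6) for non-quadratic solutions, which would be needed for exit problems in general domains.

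## Appendix A. Proofs and technical lemmas

Condition U is in force and $\kappa=\epsilon d\le\Lambda$. We often use the consequence $\epsilon d^{3/2}\le Cd\sqrt\epsilon$. Condition U also gives
$$
\|F^{-1}\|+\|\Sigma\|+\|\bar C\|\le C,\qquad \|(i\omega-F)^{-1}\|\le C/(1+|\omega|).
$$
We take $Y_0\sim\nu$ independent of $W$, so that $Y$ is stationary, and we allow controls to depend on $Y_0$.

For $\mu\in(0,1]$, call a symmetric matrix $P$ *$\mu$-regular* if $\|P\|\le1/\mu$ and $\rho_P\ge\mu$. We write $\xi=\mathcal O(\alpha)$ if $\|\xi\|_{L^k(\Omega)}\le C_k\alpha$ for every $k<\infty$. By Hölder's inequality such bounds can be multiplied. Constants in the lemmas depend only on $\Lambda$, $\mu$ and $k$.

### A.1. Factorisation lemma

**Lemma A.1.** *Let $P,P'$ be $\mu$-regular, let $H=H_P$, and put $g(a)=\epsilon\operatorname{tr}(N^\top PNHe^{aF}\Sigma)$ for $a\ge0$. Then $H$ is real, and*
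$$
H\Big(I+\int_0^\infty g(a)e^{aF}da\Big)=I,\qquad 1+\int_0^\infty g(a)\,da=\sqrt{\rho_P(0)}.\tag{10}
$$
*Moreover,*
$$
\|H_P-H_{P'}\|+|\rho_P(0)-\rho_{P'}(0)|\le C\kappa\|P-P'\|,\qquad|\beta_P-\beta_{P'}|\le C\sqrt{\kappa d}\,\|P-P'\|,\tag{11}
$$
$$
NH\Sigma H^\top N^\top\le\frac1{2\pi}\int_{\mathbb R}\frac{K(\omega)K(\omega)^*}{\rho_P(\omega)}\,d\omega.\tag{12}
$$
*Finally, there is a function $\gamma$ on $[0,\infty)$ with $g+\gamma+\gamma*g=0$ and $|g(a)|+|\gamma(a)|\le Ce^{-ca}$.*

*Proof.* All traces involve matrices of rank at most $d$. This gives the bound on $\beta$, and also
$$
|\rho_P(\omega)-\rho_{P'}(\omega)|\le C\kappa\|P-P'\|/(1+\omega^2).
$$
The rest of (11) follows from (5). In particular $\|H\|\le C$ and $|g(a)|\le Ce^{-a/\Lambda}$.

The function $\rho_P$ is rational, even and positive, and it tends to $1$ at infinity. Hence $\rho_P(\omega)=\chi(i\omega)\chi(-i\omega)$ for a real rational function $\chi$ with $\chi(\infty)=1$ and with no zeros or poles in $\operatorname{Re}z\ge0$. Cauchy's formula gives
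$$
\log\chi(z)=\frac1{2\pi}\int\frac{\log\rho_P(\omega)}{z+i\omega}\,d\omega\qquad(\operatorname{Re}z>0).
$$
Thus $H=\chi(-F)^{-1}$, which is real. It follows that
$$
\chi(-z)^{-1}(z-F)^{-1}=H(z-F)^{-1}+\Psi(z),\tag{13}
$$
where the divided difference $\Psi(z)=[\chi(-z)^{-1}-\chi(-F)^{-1}](z-F)^{-1}$ has no poles in $\operatorname{Re}z\le0$ and vanishes at infinity.

Let $\Phi(E)=\epsilon\operatorname{tr}(N^\top PNE\Sigma)$. The Lyapunov equation for $\Sigma$ gives
$$
\chi(z)\chi(-z)=1+\Phi\big((z-F)^{-1}\big)+\Phi\big((-z-F)^{-1}\big).
$$
Divide by $\chi(-z)$ and use (13). This shows that $\chi(z)-1-\Phi(H(z-F)^{-1})$ has no poles in $\operatorname{Re}z\le0$. It has none in $\operatorname{Re}z\ge0$ and vanishes at infinity, so it is zero. Hence $\chi=1+\hat g$, where the hat denotes the Laplace transform. Evaluating at $-F$ and at $0$ proves (10).

The two terms on the right of (13) belong to orthogonal Hardy spaces on the imaginary axis. Multiply by $N$ on the left and by $C_2$ on the right. Pythagoras' and Plancherel's theorems then give (12).

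By the maximum principle, $|\chi|\ge\sqrt\mu$ on $\operatorname{Re}z\ge0$. Also $|\chi'|\le C$ on $\operatorname{Re}z\ge-1/(2\Lambda)$. So $|\chi|\ge\sqrt\mu/2$ on $\operatorname{Re}z\ge-c$ for a small $c>0$. Define $\gamma$ by $\hat\gamma=-\hat g/\chi$. Plancherel's theorem gives $\|e^{ca}\gamma\|_{L^2}\le C$. The pointwise bound follows from $\gamma=-g-\gamma*g$ and the Cauchy–Schwarz inequality. ∎

### A.2. Estimates for the fast variable

**Lemma A.2.** *Let $\Theta_s$ be deterministic $d\times n_f$ matrices, continuously differentiable in $s$, with $\|\Theta_s\|+\|\dot\Theta_s\|\le1$. Put $\psi_s=(\Theta_sY_s)^\top NY_s-\mathbb E[(\Theta_sY_s)^\top NY_s]$. Then*
$$
\sup_{s\le T}|\Theta_sY_s|=\mathcal O(\sqrt d),\qquad \psi_s=\mathcal O(\sqrt d)\ \text{ for each }s,\qquad\sup_{s\le T}|\psi_s|=\mathcal O(\epsilon^{-1/4}\sqrt d).
$$

*Proof.* Cover $[0,T]$ by at most $C/\epsilon\le Ce^d$ intervals of length at most $\epsilon$. We have
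$$
d(\Theta Y)=(\dot\Theta+\epsilon^{-1}\Theta F)Y\,ds+\epsilon^{-1/2}\Theta C_2\,dW,
$$
so on each interval the supremum of $|\Theta Y|$ has mean at most $C\sqrt d$. By Gaussian concentration it exceeds its mean by $t$ with probability at most $e^{-ct^2}$. A union bound proves the first claim.

A centred quadratic form in $Y_s$ with symmetric matrix $E$ is $\mathcal O(\|E\|_{\rm HS})$. For $\psi_s$ the matrix is $E=\frac12(\Theta^\top N+N^\top\Theta)$, and $\|E\|_{\rm HS}+\|\dot E\|_{\rm HS}\le C\sqrt d$. This proves the second claim.

By Itô's formula,
$$
d\psi=\epsilon^{-1}\tilde\psi\,ds+2\epsilon^{-1/2}Y^\top EC_2\,dW,
$$
where $\tilde\psi$ is the centred form with matrix $EF+F^\top E+\epsilon\dot E$. The Burkholder–Davis–Gundy (BDG) inequality gives $\sup|\psi|=\mathcal O(\sqrt d)$ on each interval. Taking the maximum over $C/\epsilon$ intervals costs a factor $C\epsilon^{-1/k}$ in $L^k$, and we may take $k\ge4$. ∎

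### A.3. Completion of squares

The next lemma is the main step. It applies to arbitrary controls of bounded energy, including those that spend all their energy in a time of order $\epsilon$.

**Lemma A.3.** *Let $v(t,x)=\frac12x^\top P_tx+\ell_t^\top x+h_t$ be continuously differentiable in $t$. Assume that $P_t$ is $\mu$-regular, $\|\dot P_t\|\le1/\mu$ and $|\ell_t|+|\dot\ell_t|\le\sqrt d/\mu$. Let $u$ be a control and $\sigma\le T$ a stopping time with*
$$
\sup_{s\le\sigma}|X_s|^2\le d/\mu,\qquad\int_0^\sigma u_s^2\,ds\le d/\mu .
$$
*Put $M^v_t=\int_0^t\nabla v(s,X_s)^\top\bar C\,dW_s$ and*
$$
\mathcal E_t=v(t,X_t)-v(0,x)+\int_0^t\big(\tfrac12u_s^2-\mathcal Dv(s,X_s)\big)ds-M^v_t .
$$
*There is $\mathcal R=\mathcal O(d\sqrt\epsilon)$ such that $\mathcal E_t\ge-\mathcal R$ for all $t\le\sigma$. If $u_s=u^v(s,X_s,Y_s)$ on $[0,\sigma]$, then also $\mathcal E_t\le\mathcal R$ for all $t\le\sigma$.*

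*Proof.* All pathwise statements refer to times in $[0,\sigma]$.

*Step 1: a transport equation.* Let $S=X-\sqrt\epsilon A_{12}F^{-1}Y$. Then
$$
dS=\big(AX+(B+NY)u\big)ds+\bar C\,dW,\qquad\sup_s|S_s-X_s|=\mathcal O(\sqrt{\epsilon d}).\tag{14}
$$
Let $H_s,g_s,\gamma_s,\beta_s$ be the objects associated with $P_s$. Set
$$
p_s=\nabla v(s,S_s),\quad\chi_s=\sqrt{\rho_{P_s}(0)},\quad b_s=\frac{B^\top p_s+\beta_s}{\chi_s},\quad\Theta_s(a)=NH_se^{aF},
$$
and define
$$
\zeta_s(a)=p_s^\top\Theta_s(a)Y_s+\sqrt\epsilon\operatorname{tr}\big(\bar C^\top P_s\Theta_s(a)F^{-1}C_2\big),\qquad a\ge0.
$$
Write $\langle\cdot,\cdot\rangle$ for the scalar product of $L^2(da)$. By (10), $\Theta(0)+\int g(a)\Theta(a)\,da=N$. Hence
$$
p^\top(B+NY)=\zeta(0)+\langle g,\zeta\rangle+\chi b.\tag{15}
$$
The deviation of $u$ from the feedback (8) is $z:=u-u^v=u+\zeta(0)+b$.

Itô's formula gives
$$
\epsilon\,d\zeta=\big(\partial_a\zeta+(g+\delta)u+\epsilon f\big)ds+\sqrt\epsilon\,m\,dW,\tag{16}
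$$
where
$$
\begin{aligned}
\delta&=\epsilon(\Theta Y)^\top P(B+NY)-g,\\
m&=p^\top\Theta C_2+\sqrt\epsilon\,(\Theta Y)^\top P\bar C,\\
f&=(\Theta Y)^\top(\dot PS+\dot\ell+PAX)+p^\top\dot\Theta Y+\sqrt\epsilon\,\tfrac d{ds}\operatorname{tr}(\bar C^\top P\Theta F^{-1}C_2).
\end{aligned}
$$
The cross variation of $p$ and $Y$ supplies the trace term in $\partial_a\zeta$. Note also that $g=\epsilon\,\mathbb E[(\Theta Y)^\top PNY]$.

Put $\lambda=1/(2\Lambda)$. A function $\phi$ that vanishes at infinity satisfies $\sup_ae^{\lambda a}|\phi(a)|\le\int e^{\lambda a}|\phi'(a)|\,da$. We have $\partial_a\Theta=\Theta F$, and $\|\dot H\|\le C$ by (11). Lemma A.2 therefore gives a random variable $\Xi=\mathcal O(1)$ and a process $\eta\ge0$ with
$$
\begin{gathered}
|p|+|b|+|NY|\le\Xi\sqrt d,\qquad|\Theta(a)Y|+|m(a)|\le\Xi\sqrt d\,e^{-\lambda a},\\
|\zeta(a)|+|f(a)|\le\Xi d\,e^{-\lambda a},\qquad|\delta_s(a)|\le\eta_se^{-\lambda a},\\
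\eta_s=\mathcal O(\sqrt\epsilon)\text{ for each }s,\qquad\eta^*:=\sup_s\eta_s=\mathcal O(\epsilon^{1/4}).
\end{gathered}\tag{17}
$$

*Step 2: stability.* Integrate (16) along $a_r=a+(s-r)/\epsilon$. This yields
$$
\zeta_s(a)=\zeta^0_s(a)+\frac1\epsilon\int_0^s(g_r+\delta_r)(a_r)\,u_r\,dr,\tag{18}
$$
where
$$
\zeta_s^0(a)=\zeta_0(a_0)+\int_0^{s\wedge\sigma}f_r(a_r)\,dr+\epsilon^{-1/2}\int_0^{s\wedge\sigma}m_r(a_r)\,dW_r .
$$
The initial value $\zeta_0(a)$ is the centred Gaussian variable $\nabla v(0,x)^\top\Theta_0(a)Y_0$ plus a term $\mathcal O(d\sqrt\epsilon\,e^{-\lambda a})$. With (17) and BDG, this gives $\zeta^0_s(a)=\mathcal O(\sqrt d\,e^{-\lambda a})$ for each $(s,a)$.

Let $Z_s=|\zeta_s(0)|+\|\zeta_s\|_{L^1}+\|\zeta_s\|_{L^2}$, and define $Z^0_s$ from $\zeta^0_s$ in the same way. Then $Z_s^0=\mathcal O(\sqrt d)$ for each $s$. For a sufficiently small $c>0$, let
$$
(\mathcal A\phi)_s=\frac1\epsilon\int_0^se^{-c(s-r)/\epsilon}|\phi_r|\,dr.
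$$
This operator is bounded on every $L^2(0,t)$, and it preserves $\mathcal O$-bounds that hold at each time. By (18),
$$
Z\le Z^0+C\mathcal Au+C\eta^*\mathcal Au.\tag{19}
$$
In particular,
$$
\|Z\|_{L^2(0,\sigma)}+\|z\|_{L^2(0,\sigma)}=\mathcal O(\sqrt d).\tag{20}
$$

We next bound $u$ in terms of $z$. Put
$$
\varphi_s=u_s+\frac1\epsilon\int_0^sg_r\Big(\frac{s-r}\epsilon\Big)u_r\,dr.
$$
Equation (18) at $a=0$ gives $|\varphi|\le|z|+Z^0+\Xi\sqrt d+\eta^*\mathcal Au$. By Fubini's theorem,
$$
\varphi_s+\frac1\epsilon\int_0^s\gamma_s\Big(\frac{s-r}\epsilon\Big)\varphi_r\,dr=u_s+\frac1\epsilon\int_0^s(g_r+\gamma_s+\gamma_s*g_r)\Big(\frac{s-r}\epsilon\Big)u_r\,dr.
$$
The last kernel equals $(g_r-g_s)+\gamma_s*(g_r-g_s)$. By (11), $|g_r(a)-g_s(a)|\le C|s-r|e^{-a/\Lambda}$. At $a=(s-r)/\epsilon$ the kernel is therefore at most $C\epsilon e^{-ca}$. Hence
$$
|u|\le|\varphi|+C\mathcal A\varphi+C\epsilon\mathcal Au .
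$$
Insert this into the middle term of (19). Collect in $w^0$ the terms built from $Z^0+\Xi\sqrt d$, and in $w^1$ all other terms. We obtain
$$
\begin{gathered}
|u|+Z\le w^0+w^1,\qquad w_s^0=\mathcal O(\sqrt d)\text{ for each }s,\\
\|w^1\|_{L^2(0,t)}\le C\|z\|_{L^2(0,t)}+C(\eta^*+\epsilon)\sqrt d\qquad(t\le\sigma).
\end{gathered}\tag{21}
$$

*Step 3: two correctors.* In this step all remainders are uniform in $t\le\sigma$. Apply Itô's formula to $\zeta(a)^2$ and integrate in $a$:
$$
\tfrac\epsilon2\,d\|\zeta\|_{L^2}^2=\Big(-\tfrac12\zeta(0)^2+u\langle g+\delta,\zeta\rangle+\epsilon\langle f,\zeta\rangle+\tfrac12\|m\|_{L^2}^2\Big)ds+\sqrt\epsilon\,\langle\zeta,m\rangle\,dW.
$$
By (17), (20) and BDG, the integrals of the $f$-term and of the martingale term are $\mathcal O(d\sqrt\epsilon)$. So is $\epsilon\|\zeta_0\|_{L^2}^2$. Since $\Sigma=\int_0^\infty e^{aF}C_2C_2^\top e^{aF^\top}da$, we also have $\|m\|_{L^2}^2=|\Sigma^{1/2}H^\top N^\top p|^2+\mathcal O(d\sqrt\epsilon)$. Therefore
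$$
\int_0^tu\langle g+\delta,\zeta\rangle\,ds=\frac\epsilon2\|\zeta_t\|_{L^2}^2+\frac12\int_0^t\big(\zeta(0)^2-|\Sigma^{1/2}H^\top N^\top p|^2\big)ds+\mathcal O(d\sqrt\epsilon).\tag{22}
$$

Next let $J_s=\int\zeta_s(a)\,da$. By (10) and (16),
$$
\epsilon\,dJ=\Big(\chi u-u-\zeta(0)+u\int\delta\,da+\epsilon\int f\,da\Big)ds+\sqrt\epsilon\Big(\int m\,da\Big)dW.
$$
The process $b$ has drift at most $C(1+\Xi)\sqrt d\,(1+|u|)$ and diffusion coefficient at most $C$. Apply the product rule to $\epsilon bJ$, and use (17), (20) and $|J|\le Z$.

- The boundary terms, the $f$-term and the drift part of $\epsilon\int J\,db$ are $\mathcal O(\epsilon d^{3/2})$.
- The $\delta$-term is at most $C\Xi\sqrt d\,\|u\|_{L^2(0,\sigma)}\|\eta\|_{L^2(0,T)}=\mathcal O(d\sqrt\epsilon)$.
- The two martingales are $\mathcal O(d\sqrt\epsilon)$ and $\mathcal O(\epsilon\sqrt d)$, and the cross variation is $\mathcal O(\sqrt{\epsilon d})$.

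It follows that
$$
\int_0^t\chi bu\,ds=\int_0^tb\,\big(u+\zeta(0)\big)\,ds+\mathcal O(d\sqrt\epsilon).\tag{23}
$$

Now apply Itô's formula to $v(s,S_s)$ and substitute (15), (22) and (23). The terms combine because
$$
\tfrac12\big(u+\zeta(0)\big)^2+b\big(u+\zeta(0)\big)-\tfrac12|\Sigma^{1/2}H^\top N^\top p|^2=\tfrac12z^2+\mathcal H(p,P).
$$
The spatial gradients of $v$ and $\mathcal Dv$ are at most $C(\sqrt d+|x|)$. By (14), replacing $S$ by $X$ therefore costs $\mathcal O(d\sqrt\epsilon)$. We arrive at
$$
\mathcal E_t=\frac12\int_0^tz^2ds+\frac\epsilon2\|\zeta_t\|_{L^2}^2-\int_0^tu\langle\delta,\zeta\rangle\,ds+\mathcal O(d\sqrt\epsilon).\tag{24}
$$

*Step 4: conclusion.* By (17) and (21),
$$
\Big|\int_0^tu\langle\delta,\zeta\rangle\,ds\Big|\le\int_0^t\eta\,\big((w^0)^2+(w^1)^2\big)ds\le C\eta^*\int_0^tz^2ds+\mathcal O(d\sqrt\epsilon).
$$
Use $C\eta^*\le\frac12+\frac12(C\eta^*)^2$, together with $(\eta^*)^2=\mathcal O(\sqrt\epsilon)$ and (20). The right side is then at most $\frac12\int_0^tz^2ds+\mathcal O(d\sqrt\epsilon)$. With (24), this proves the lower bound.

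Suppose now that $z=0$. It remains to bound $\epsilon\|\zeta_t\|_{L^2}^2$. For every interval $\mathcal I\subset[0,\sigma]$ of length at most $\epsilon$, (21) gives
$$
\int_{\mathcal I}(|u|+Z)^2ds\le2\sqrt\epsilon\,\|w^0\|_{L^4(0,\sigma)}^2+2\|w^1\|^2_{L^2(0,\sigma)}=\mathcal O(d\sqrt\epsilon).
$$
Subtract (22) at time $t'$ from (22) at time $t$, where $0\le t-t'\le\epsilon$. This gives
$$
\epsilon\|\zeta_t\|_{L^2}^2\le\epsilon Z_{t'}^2+\mathcal O(d\sqrt\epsilon),
$$
uniformly in $t$ and $t'$. If $t\le\epsilon$, take $t'=0$. Otherwise average over $t'\in[t-\epsilon,t]$ and use the interval bound. In both cases $\epsilon\|\zeta_t\|_{L^2}^2=\mathcal O(d\sqrt\epsilon)$, uniformly in $t$. ∎

The feedback (8) is affine in $X$, with coefficients that are continuous in $(t,Y_t)$. The closed-loop equation therefore has a unique solution on $[0,T]$.

### A.4. Proof of Theorem 3.1

*The Riccati equation.* By (11), system (7) is locally well posed where $\inf\rho_P>0$. Its first equation can be written as
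$$
-\dot P=\big(A-\tfrac12\Gamma_PP\big)^\top P+P\big(A-\tfrac12\Gamma_PP\big)+Q.\tag{25}
$$
Hence $P_t\ge0$ and $\rho_{P_t}\ge1$. Since $\Gamma_P\ge0$, we also have $P_t\le\int_0^{T-t}e^{sA^\top}Qe^{sA}ds$. So the solution is global, and
$$
\|P\|+\|\dot P\|\le C,\qquad|\ell|+|\dot\ell|\le C\sqrt{\kappa d},\qquad|h|\le Cd.\tag{26}
$$

*The cost of reaching the boundary.* Let $R>\Lambda$. The constants $C_*,c_*$ below do not depend on $R$. For a control $u$, let $\sigma$ be the minimum of $T$ and the first time at which $|X_t|^2$ or $\int_0^tu^2ds$ reaches $R^2d$. Then $\sigma\le\tau$.

Let $w(t,x)=-\frac12\vartheta e^{-\alpha t}|x|^2$. Choose $\vartheta\in(0,1]$ so small that $\rho_{\nabla^2w}\ge\frac12$. Then choose $\alpha$ so large that $\mathcal Dw\ge-C_*d$. Both choices depend only on $\Lambda$.

Apply Lemma A.3 to $\hat V$ and to $w$. Up to time $\sigma$, both martingales have quadratic variation at most $C_*R^2d$. Let $\Omega_0$ be the event that both remainders are at most $d$ and both martingales stay below $C_*Rd$ in modulus. The exponential martingale inequality and Chebyshev's inequality give
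$$
\mathbb P(\Omega_0^c)\le4e^{-d}+C\epsilon\le C\epsilon .
$$
On $\Omega_0$, the inequality for $w$ yields $|X_\sigma|^2\le C_*(Rd+\int_0^\sigma u^2ds)$. For large $R$ we conclude that
$$
\int_0^\sigma u^2ds\ge c_*R^2d\qquad\text{on }\Omega_0\cap\{\sigma<T\}.\tag{27}
$$

*Lower bound.* Let $\mathcal J$ be the realised cost of $u$. On $\{\sigma=T\}$, Lemma A.3 gives
$$
\mathcal J\ge\hat V(0,x)+M^{\hat V}_\sigma-\mathcal R.
$$
On $\Omega_0$ we have $\hat V(0,x)+M_\sigma^{\hat V}\le C_*Rd$. By (27), the displayed inequality therefore also holds on $\Omega_0\cap\{\sigma<T\}$ once $R$ is large. On $\Omega_0^c$ we use $\mathcal J\ge0$. Since $\mathbb E[M_\sigma^{\hat V}\mid Y_0]=0$, it follows that
$$
\mathbb E\big(\hat V(0,x)-\mathbb E[\mathcal J\mid Y_0]\big)^+\le Cd\sqrt\epsilon,
$$
uniformly in $u$. Choosing nearly optimal controls measurably in $Y_0$ gives $\int(\hat V(0,x)-V^\epsilon(x,y))^+\nu(dy)\le Cd\sqrt\epsilon$.

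*Upper bound.* Use $u^{\hat V}$ until $\sigma$ and the zero control afterwards. Lemma A.3 gives
$$
\int_0^\sigma\big(q+\tfrac12u^2\big)ds\le\hat V(0,x)-\hat V(\sigma,X_\sigma)+M_\sigma^{\hat V}+\mathcal R.
$$
By (26) and $P\ge0$, we have $\hat V(\sigma,X_\sigma)\ge-C_*Rd$. So the right side is at most $C_*Rd$ on $\Omega_0$, and for large $R$ inequality (27) forces $\sigma=T$ there. By (14), $\mathcal J=\mathcal O(d)$ for this control, so $\Omega_0^c$ contributes at most $Cd\sqrt\epsilon$ to the mean. Conditioning on $Y_0$ gives
$$
\mathbb E\big(\mathbb E[\mathcal J\mid Y_0]-\hat V(0,x)\big)^+\le Cd\sqrt\epsilon.
$$
Together with the lower bound, this proves both assertions. ∎

### A.5. Proof of Theorem 3.2

Let $V^0(t,x)=\frac12x^\top P^0_tx+h^0_t$ be the quadratic solution of the dynamic programming equation with Hamiltonian $\mathcal H(p,0)$. For system (4) and this Hamiltonian, the conclusions of Lemma A.3 hold with $\mathcal R=0$ and the feedback $\bar u=-(B^\top\nabla v,\Sigma^{1/2}N^\top\nabla v)$. This is the ordinary completion of squares. The argument of Section A.4 then gives, after increasing $R$ if necessary,
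$$
|V(x)-V^0(0,x)|\le Cd\sqrt\epsilon .
$$
It remains to compare $\hat V$ with $V^0$. With $\tilde A=A-\frac12\Gamma_0(P+P^0)$, the difference $\Delta=P-P^0$ solves
$$
-\dot\Delta=\tilde A^\top\Delta+\Delta\tilde A+P(\Gamma_0-\Gamma_P)P,\qquad\Delta_T=0.\tag{28}
$$

(a) By (11) and (28), $\|\Delta\|\le C\kappa$. By (7) and (26), $|h-h^0|\le C\kappa d$. Hence
$$
|\hat V(0,x)-V^0(0,x)-\ell_0^\top x|\le C\kappa d,\qquad|\ell_0^\top x|\le Cd\sqrt\kappa.\tag{29}
$$
This proves the first bound. If $N=0$, then $\hat V=V^0$.

(b) Here $H_P$ is a multiple of the identity, so $\Gamma_P$ and $P$ are diagonal. By (25), $P_t\ge c(1-t)I$. Since $\bar C=(I\ \ I)$ and $K(0)=(0\ \ I)$,
$$
\beta_{P_t}=\sqrt\epsilon\operatorname{tr}P_t\ge c(1-t)\,d\sqrt\epsilon.
$$
The first component of $\ell$ solves a scalar linear equation with bounded coefficient and source $-\beta_PP_{11}/\rho_P(0)$. Therefore $\ell_0^\top e_1\le-cd\sqrt\epsilon$, and
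$$
\hat V(0,-\sqrt d\,e_1)-\hat V(0,\sqrt d\,e_1)\ge2cd\sqrt{\epsilon d}.
$$
An even function differs from $\hat V(0,\cdot)$ by at least half this amount at one of the two points. By Theorem 3.1 its error there is at least $c\sqrt{\epsilon d}-C\sqrt\epsilon$. This proves the claim for large $d$.

(c) Now $\beta_P=0$, so $\ell=0$ and (29) gives the upper bound. For the lower bound, (25) gives $P_t\ge c(T-t)I$, and the assumptions give $KK^*\ge c(1+\omega^2)^{-1}I$. Thus
$$
\rho_{P_t}(\omega)-1\ge c\kappa(T-t)/(1+\omega^2).
$$
Since $N\Sigma N^\top=\frac1{2\pi}\int KK^*d\omega$ and $1\le\rho_{P_t}\le C$, inequality (12) yields
$$
\Gamma_0-\Gamma_{P_t}\ge\frac1{2\pi}\int\Big(1-\frac1{\rho_{P_t}}\Big)KK^*d\omega\ge c\kappa(T-t)I.
$$
By (28), $\Delta_t\ge0$ and $\Delta_0\ge c\kappa I$. By (7), $h_0\ge h_0^0$. So $\hat V(0,x)-V^0(0,x)\ge c\kappa d$, which proves the lower bound. ∎

### A.6. Proof of Theorem 4.1

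Condition U holds for large $d$, with $\Lambda$ depending on $\kappa$ and $T$. In (9) we have $\Sigma=I$ and $\beta_P=0$. For $P=\alpha I$ with $1+2\kappa\alpha>0$,
$$
\rho_P(\omega)=1+\frac{2\kappa\alpha}{1+\omega^2},\qquad\chi(z)=\frac{z+\sqrt{1+2\kappa\alpha}}{z+1},\qquad H_P=\frac{2}{1+\sqrt{1+2\kappa\alpha}}\,I.
$$
Hence $\hat V\ge0$ and $\hat V(0,x)=\frac12p_\kappa(T)rd+O(1)$.

Fix $0<k<k_*:=\min\{1,1/\kappa\}$. Put $\theta_k=k-\kappa k^2/2$ and $w(x)=-\frac12\theta_k|x|^2$. Then
$$
\rho_{\nabla^2w}\ge(1-\kappa k)^2,\qquad\mathcal Dw=-\tfrac12k^2|x|^2+O(1),\qquad u^w=k\,x^\top y .
$$
Also $\theta_k\to\theta(\kappa)$ as $k\uparrow k_*$.

Let $\sigma$ be the minimum of $\tau$ and the first time at which $\int_0^tu^2ds=(T+2)d$. Lemma A.3 applies to $\hat V$ and to $w$. Its remainders and martingales are $\mathcal O(\sqrt d)$, with constants that may depend on $k$.

*Lower bound.* Let $\mathcal J$ be the realised cost of any control. At least one of three cases occurs.

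- If the energy cap is reached, then $\mathcal J\ge d>v_\kappa d$.
- If $\sigma=T$, the inequality for $\hat V$ gives $\mathcal J\ge\frac12p_\kappa(T)rd-\mathcal O(\sqrt d)$.
- If $|X_\sigma|^2=d$, the inequality for $w$ and $k\le1$ give $\mathcal J\ge\frac12\theta_k(1-r)d-\mathcal O(\sqrt d)$.

Let $d\to\infty$ and then $k\uparrow k_*$. As in Section A.4, we obtain $\int(v_\kappa-V^\epsilon/d)^+d\nu\to0$.

*Upper bound.* Both controls below are switched off at $\sigma$, so $\mathcal J\le Cd$ and estimates in probability suffice.

For $u^{\hat V}$, Lemma A.3 and $\hat V\ge0$ bound the cost up to $\sigma$ by $\frac12p_\kappa(T)rd+\mathcal O(\sqrt d)$. Since $p_\kappa(T)\le T$, the energy cap is reached with probability tending to zero. This gives the first term of $v_\kappa$.

For $u=u^w=kX^\top Y$, Itô's formula gives
$$
|X_t|^2-rd=\frac2k\int_0^tu^2ds+\mathcal O(1),\qquad t\le\sigma.\tag{30}
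$$
So the energy cap is again reached with probability tending to zero. Substituting (30) into the two-sided estimate of Lemma A.3 for $w$ yields
$$
|X_t|^2-rd=\frac{2k}{1-\kappa k}\int_0^t|X_s|^2ds+\mathcal O(\sqrt d),\qquad t\le\sigma.\tag{31}
$$
By Gronwall's lemma, $|X_t|^2/d=re^{2kt/(1-\kappa k)}+\mathcal O(d^{-1/2})$ on $[0,\sigma]$. For $k$ close to $k_*$, the time $\frac{1-\kappa k}{2k}\log(1/r)$ is less than $T$, and $\tau$ converges to it in probability. Equations (30) and (31) now give
$$
\frac{\mathcal J}d\to\frac14\Big(k+\frac1k-\kappa\Big)(1-r)\qquad\text{in probability}.
$$
As $k\uparrow k_*$, the right side tends to $\frac12\theta(\kappa)(1-r)$, the second term of $v_\kappa$. Hence $\int(V^\epsilon/d-v_\kappa)^+d\nu\to0$.

For the homogenised system $d\bar X=\bar u\,ds+d^{-1/2}dW^1$, the same argument applies with $\kappa=0$, the ordinary completion of squares, and the exit feedback $\bar u=k\bar X$. It gives $V(x)/d\to v_0$. ∎

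## References

[1] O. Alvarez and M. Bardi, *Viscosity solutions methods for singular perturbations in deterministic and stochastic control*, SIAM J. Control Optim. 40, 1159–1188 (2002).

[2] M. Bardi and H. Kouhkouh, *Singular perturbations in stochastic optimal control with unbounded data*, ESAIM Control Optim. Calc. Var. 29, 52 (2023).

[3] S. Chandrasekhar, *Radiative Transfer*, Clarendon Press, Oxford (1950).

[4] L. C. Evans, *The perturbed test function method for viscosity solutions of nonlinear PDE*, Proc. Roy. Soc. Edinburgh A 111, 359–375 (1989).

[5] C. Fiedler, J. Jackson, D. Lacker and J. Niles-Weed, *The mean-field limit of online stochastic vector balancing*, arXiv:2605.14149 (2026).

[6] D. Ghilli and C. Marchi, *Rate of convergence for singular perturbations of Hamilton–Jacobi equations in unbounded spaces*, arXiv:2201.04592 (2022).

[7] B. Goldys, G. Tessitore, J. Yang and Z. Zhou, *Multiscale linear-quadratic stochastic optimal control with multiplicative noise*, arXiv:2011.09238 (2020).

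[8] G. Guatteri and G. Tessitore, *Singular limit of BSDEs and optimal control of two scale stochastic systems in infinite dimensional spaces*, arXiv:1701.01165 (2017).

[9] C. Hartmann, J. C. Latorre, G. A. Pavliotis and W. Zhang, *Optimal control of multiscale systems using reduced-order models*, J. Comput. Dyn. 1, 279–306 (2014).

[10] O. Kebiri, L. Neureither and C. Hartmann, *Singularly perturbed forward-backward stochastic differential equations: application to the optimal control of bilinear systems*, arXiv:1802.04978 (2018).

[11] P. J. McLane, *Optimal stochastic control of linear systems with state- and control-dependent disturbances*, IEEE Trans. Automat. Control 16, 793–798 (1971).

[12] A. Święch, *Singular perturbations and optimal control of stochastic systems in infinite dimension: HJB equations and viscosity solutions*, ESAIM Control Optim. Calc. Var. 27, 6 (2021).

[13] J. C. Willems, *Least squares stationary optimal control and the algebraic Riccati equation*, IEEE Trans. Automat. Control 16, 621–634 (1971).
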